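# Stability Regions of a Cognitive Shared Channel with Rechargeable Primary Nodes and Many Secondary Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pappas, Jeon, Ephremides and Traganitis found the stability region of a multipacket reception channel shared by one rechargeable primary source and one secondary source, and left open the case of many source-destination pairs. We give two results for any number of bursty secondaries, both exact up to the boundary.

First, let any number of rechargeable primaries use the channel one at a time, and let the batteries be infinite. For every channel on which interference does not help, the stability region is an explicit polytope. It is achieved by secondaries that share a precomputed schedule and observe only which primary is transmitting. With a single primary, that node's battery may be finite.

Second, let mains-powered secondaries run slotted ALOHA in the idle slots of one primary with Bernoulli traffic and an infinite battery, over a collision or capture channel with erasures. Under an explicit condition, which holds when the primary load is high enough, we obtain the region in closed form. This result covers independent Bernoulli arrivals at any number of interacting queues.

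**Index Terms:** cognitive network, energy harvesting, interacting queues, multipacket reception, slotted ALOHA

## I. Introduction

A cognitive channel serves two classes of users. Primary users transmit whenever they can, and secondary users adapt to what they sense. When a primary runs on harvested energy, interference costs it both time and energy, because each failed packet has to be sent again. The secondaries therefore affect the supply of idle slots on which they depend.

Pappas *et al.* [1] determined the stability region of such a system with one primary and one secondary. They named the extension to multiple pairs as a problem made difficult by the interaction of the queues. This paper treats that extension in two settings.

1. *Scheduled secondaries.* For any number of primaries that transmit one at a time and any number of secondaries, all with infinite batteries, we find the region over all access policies (Theorem III.1). Achieving it requires no dummy packets, no exchange of queue information and no control of the primaries. With two nodes we recover the region of [1].
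2. *Random access secondaries.* For one primary with an infinite battery and any number of ALOHA secondaries confined to its idle slots, we find the region on collision and capture channels, under a condition on the primary load (Theorem III.2).

We first review the closest work. El Shafie and Sultan [2] corrected the finite battery formula of [1], and Jeon and Ephremides [3] solved random access with two rechargeable nodes. Fanous and Ephremides [4] studied many secondaries with saturated queues. Chatzidiamantis *et al.* [5] showed that sensing-based policies are optimal for one primary and many cooperating secondaries, with one packet sent per slot and average power constraints. Linear programming descriptions of centrally scheduled networks go back to Tassiulas and Ephremides [6], and our outer bound in Theorem III.1 is of that standard kind. The new part of that theorem is achievability with concurrent transmissions and uncontrolled rechargeable primaries.

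For slotted ALOHA, the two-user region is due to Tsybakov and Mikhailov [7]. Rao and Ephremides [8] suggested that the stability region, taken over all access probabilities, always equals the saturated throughput region. Szpankowski's conditions [9] involve joint queue statistics that are unknown in general. Bordenave *et al.* [10] proved the equality asymptotically in the number of users. To our knowledge, the one published proof for every finite number of users is that of Anantharam [11]; see the survey in [12]. It requires correlated arrivals whose total per slot is geometric, which excludes independent Bernoulli sources.

Our proof of Theorem III.2 uses Anantharam's idea of applying the correlation inequality of Harris [13] to the stationary law and to a conditioned version of it. The new observation is that the primary supplies the correlation which the method needs. Under our load condition, the secondary traffic accumulated between two idle slots is compound geometric, even if the sources are independent.

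Section II gives the model, and Section III the protocols and results. Section IV analyzes scheduled access, Section V a finite battery, and Section VI random access. Section VII concludes.

## II. System Model

There is a finite set $\mathcal P$ of primary sources, and there are $N$ secondary sources $1,\dots,N$. A single primary is labeled $0$. Node $i$ has a packet queue $Q_i$ and a battery $B_i$ of capacity $c_i$. Both start empty and evolve by
$$Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t),\qquad B_i(t+1)=\min\{B_i(t)-X_i(t)+H_i(t),\,c_i\}.$$
Here $X_i(t)$ indicates a transmission and $D_i(t)$ a successful one. A node is *active* if its queue and battery are both nonempty, and only active nodes can transmit. Except in Section V, all $c_i=\infty$.

The arrival vectors $A(t)$ are bounded and i.i.d. over slots, with mean $\lambda$. Their joint law is otherwise arbitrary, so the independent Bernoulli arrivals of [1] are included. The harvests $H_i$ are independent Bernoulli processes of rates $\delta_i\in(0,1]$, independent of the arrivals. A mains-powered node has $\delta_i=1$.

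Let $S(t)$ be the set of transmitters. Given the past, the set $S(t)=S$, and the arrivals and harvests of slot $t$, the law of the successes depends only on $S$. Node $i$ succeeds with probability $q_{i/S}$, which is zero for $i\notin S$. We assume that $q_{i/\{i\}}>0$ and that interference does not help:
$$q_{i/S}\ge q_{i/S'}\qquad\text{for } i\in S\subseteq S'. \tag{1}$$

Whenever some primary is active, exactly one active primary transmits. It is chosen by an arbitrary causal rule, which the secondaries need not know. A set of nodes is *admissible* if it contains at most one primary.

The system is *stable* if $\sup_t\Pr[Q_i(t)\ge x]\to0$ as $x\to\infty$, for every $i$.

## III. Main Results

### A. Description of the access protocols

**Scheduled access.** Fix a probability distribution $\sigma$ on the admissible sets, with positive rational entries. The *mode* of a set is the primary it contains, or $*$ if it contains none. Let $a_m$ be the total probability of mode $m$. For each mode, form a finite list of the sets of that mode, in which $S$ has relative frequency $\sigma(S)/a_m$. Each list has two cyclic pointers, called *busy* and *idle*.

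Let $Z_m(t)$ be the number of slots before $t$ that were given mode $m$, minus $a_mt$. In slot $t$ the secondaries proceed as follows.

- If primary $m$ transmits, the slot gets mode $m$, and the busy pointer of list $m$ is used.
- If no primary transmits, the slot gets a mode minimizing $Z_m(t)$, with ties broken in a fixed order. The idle pointer of that list is used.
- The entry $\hat S(t)$ under the pointer is read, and the pointer advances. The active secondaries in $\hat S(t)$ transmit.

Each secondary can compute $\hat S(t)$ from the primary transmissions it has sensed. In every slot, $S(t)\subseteq\hat S(t)$.

**Random access.** The secondaries are silent when a primary transmits. Otherwise each active secondary $i$ transmits with probability $p_i\in[0,1]$, independently of everything else.

### B. Stability criteria

Let $\mathcal R$ be the polytope of all $\lambda\ge0$ for which some distribution $\sigma$ on the admissible sets satisfies
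$$\lambda_i\le\sum_S\sigma(S)q_{i/S},\qquad \sum_{S\ni i}\sigma(S)\le\delta_i\qquad\text{for all } i. \tag{2}$$

**Theorem III.1.** *Consider the model of Section II with infinite batteries.*

(a) *If the system is stable under any causal policy that uses admissible sets, even one that controls the primaries, then $\lambda\in\mathcal R$.*

(b) *If $\lambda\in\alpha\mathcal R$ for some $\alpha<1$, then scheduled access with a suitable $\sigma$ is stable for every primary selection rule. Moreover, $\Pr[Q_i(t)\ge x]\le Ke^{-\theta x}$ for some $K,\theta>0$ and all $i,t,x$.*

*Proof:* See Section IV.

Take one primary with $\delta_0=\delta$ and one mains-powered secondary. Then $\mathcal R$ consists of the nonnegative points lying below the convex hull of
$$(0,\ q_{1/1}),\qquad \big(\delta q_{0/0,1},\ (1-\delta)q_{1/1}+\delta q_{1/0,1}\big),\qquad \big(\delta q_{0/0},\ (1-\delta)q_{1/1}\big).$$
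The middle point lies above the chord joining the other two exactly when $q_{0/0,1}/q_{0/0}+q_{1/0,1}/q_{1/1}>1$. This is the condition $\eta>0$ of [1], and up to its boundary $\mathcal R$ is the region of [1, Theorem III.1]. In particular, no policy improves on the protocol of [1] for two nodes.

For random access we make the following assumptions.

- **(R1)** There is one primary, with an infinite battery and success probability $q=q_{0/\{0\}}\in(0,1)$. Its arrivals are Bernoulli and independent of those of the secondaries. Its load $\rho=\lambda_0/q$ satisfies $0<\rho<\delta_0$.
- **(R2)** The secondaries are mains-powered, and at most one of them succeeds in a slot. There are constants $q_i,\gamma_i\in(0,1]$ such that
$$q_{i/S}=q_i\prod_{j\in S\setminus\{i\}}(1-\gamma_j)\qquad\text{for } i\in S\subseteq\{1,\dots,N\}.$$

The choice $\gamma_j=1$ is the collision channel with erasures. Assumption (R2) also covers capture at a common receiver under independent Rayleigh fading, with equal mean received powers and SINR threshold $\tau\ge1$. In that case $\gamma_j=\tau/(1+\tau)$.

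Let $\bar q=\max_{S\subseteq\{1,\dots,N\}}\sum_{i\in S}q_{i/S}$. Then $\bar q\le1$, and $\bar q=\max_iq_i$ on the collision channel. Put
$$u=\lambda_0(1-q),\qquad d=q(1-\lambda_0),\qquad s_*=1-(1-\rho)\bar q,$$
$$\zeta=\frac1{s_*}-1+u+d,\qquad \Delta=\sqrt{\zeta^2-4ud}.$$
The *load condition* is
$$s_*\Delta^2(\Delta+\zeta)\le 2ud. \tag{3}$$
Finally, for $x\in[0,1]^N$ let
$$\phi_i(x)=(1-\rho)\,q_ix_i\prod_{j\ne i}(1-\gamma_jx_j).$$

**Theorem III.2.** *Assume (R1) and (R2), and let $N$ be arbitrary.*

(a) *If $\lambda_i<\phi_i(p)$ for $i=1,\dots,N$, then random access with probabilities $p$ is stable.*

(b) *Suppose that (3) holds. If random access with probabilities $p$ is stable, then there is an $x$ with $0\le x\le p$ and $\lambda_i\le\phi_i(x)$ for $i=1,\dots,N$.*

*Hence, under (3), the closure of the set of secondary rates that random access can stabilize is*
$$\bigcup_{x\in[0,1]^N}\{(\lambda_1,\dots,\lambda_N):\ 0\le\lambda_i\le\phi_i(x)\text{ for all } i\}.$$

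**Corollary III.3.** *Under (R1) and (R2), condition (3) holds for every $N$ in each of the following cases.*

(i) *$\rho\ge\rho_*(q)$, where $\rho_*(q)<1$ depends only on $q$. One may take $\rho_*(1/2)=0.9$.*

(ii) *$\bar q\le q$ and $\rho\ge 8q/(1-q)^3$.*

*Proof:* Both statements are proved in Section VI.

Case (i) concerns a heavily loaded primary. Case (ii) shows that on very lossy channels a small primary load is enough.

## IV. Analysis Using Burstiness Bounds

The dominant systems of [1] do not carry over directly. When one secondary runs out of packets, the primary clears its queue sooner. Another secondary that transmits mainly alongside the primary then loses opportunities, so dummy packets need not make every queue longer. The counters $Z_m$ deal with this effect by restoring the lost opportunities in idle slots.

### A. The outer bound

Let $\sigma_t(S)=t^{-1}\sum_{n<t}\Pr[S(n)=S]$. Counting packets and energy gives
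$$\lambda_i-\frac{\mathbb E Q_i(t)}t=\sum_S\sigma_t(S)q_{i/S},\qquad \sum_{S\ni i}\sigma_t(S)\le\delta_i.$$
In a stable system $Q_i(t)/t$ is bounded and tends to zero in probability, so its mean tends to zero. Any limit point of $\sigma_t$ therefore satisfies (2). This proves Theorem III.1(a).

### B. Burstiness bounds

We use a form of the exponentially bounded burstiness of Yaron and Sidi [14]. Call a family of random variables *light* if there are $K,\theta>0$ such that each member $Y$ satisfies $\Pr[Y\ge x]\le Ke^{-\theta x}$ for all $x\ge0$. Finite sums of light families are light, with no independence required.

Write $\xi[r,t)=\sum_{r\le n<t}\xi(n)$. Write $\xi\preceq a$ if, for every $\varepsilon>0$, the family $\xi[r,t)-(a+\varepsilon)(t-r)$, $0\le r\le t$, is light. We need three properties.

- **(P1)** Such bounds can be added and multiplied by positive constants. If $\xi'\preceq a$ and $\xi[r,t)\le\xi'[r,t)+Y_{r,t}$ with $\{Y_{r,t}\}$ light, then $\xi\preceq a$.
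- **(P2)** A bounded martingale difference sequence satisfies $\pm\xi\preceq0$.
- **(P3)** If $\xi\preceq a<0$, then $\{\max_{r\le t}\xi[r,t)\}_t$ is light. If also $\{Y_t\}$ is light, then the number of $t$ with $\xi[0,t)+Y_t\ge0$ is light.

Property (P1) is immediate, and (P2) follows from Azuma's inequality. For (P3), take $\varepsilon=|a|/2$. Then $\Pr[\xi[r,t)\ge x]\le Ke^{-\theta(x+\varepsilon(t-r))}$, and summing over $r$ gives the first claim. The event in the second claim forces $\xi[0,t)\ge-\varepsilon t/2$ or $Y_t\ge\varepsilon t/2$. Its probability thus decays exponentially in $t$, and the last $t$ at which it occurs is light.

By (P2), $A_i\preceq\lambda_i$ and $-H_i\preceq-\delta_i$. Also $e_i(t)=D_i(t)-q_{i/S(t)}$ satisfies $-e_i\preceq0$.

### C. The primary queues

Let $\lambda\in\alpha\mathcal R$ with $0<\alpha<1$, and let $\sigma'$ satisfy (2) for $\lambda/\alpha$. Choose $\alpha'\in(\alpha,1)$ and $0<\varepsilon<(1-\alpha')\min_i\delta_i$. Mix $\sigma'$, the uniform distribution and the point mass at $\emptyset$, with weights $\alpha'$, $\varepsilon$ and $1-\alpha'-\varepsilon$. After a small perturbation we obtain a positive rational $\sigma$ with
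$$\lambda_i<\mu_i:=\sum_S\sigma(S)q_{i/S},\qquad \sum_{S\ni i}\sigma(S)<\delta_i\qquad\text{for all }i. \tag{4}$$
Let $L$ be the greatest list length. For $m\in\mathcal P$ put $v_m=\mu_m/a_m$. Then $\lambda_m/v_m<a_m<\delta_m$.

Successive transmissions of primary $m$ read consecutive entries of list $m$, and the average of $q_{m/S}$ over that list is $v_m$. By (1),
$$D_m[r,t)\ge v_mX_m[r,t)-L+e_m[r,t). \tag{5}$$
Put $\xi_m=(A_m-e_m)/v_m$, so that $\xi_m\preceq\lambda_m/v_m$. Inequality (5) becomes
$$\frac{Q_m(t)-Q_m(r)}{v_m}\le\xi_m[r,t)-X_m[r,t)+\frac L{v_m}. \tag{6}$$

If $B_m(t)=0$, then $X_m[0,t)=H_m[0,t)$, and (6) gives $(\xi_m-H_m)[0,t)+L/v_m\ge0$. Since $\lambda_m/v_m<\delta_m$, property (P3) shows that the total number $O_m$ of slots with $B_m=0$ is light.

Let $W=\sum_{m\in\mathcal P}Q_m/v_m$. Fix $t$, and let $r\le t$ be the last time with $W(r)=0$. Some primary transmits in every slot strictly between $r$ and $t$, with at most $\sum_mO_m$ exceptions. Summing (6) over $m$ gives
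$$W(t)\le 1+\sum_{m\in\mathcal P}\Big(O_m+\frac L{v_m}\Big)+\max_{r\le t}\Big(\sum_{m\in\mathcal P}\xi_m-1\Big)[r,t). \tag{7}$$
Since $\sum_{m\in\mathcal P}\lambda_m/v_m<1$, the primary queues are light by (P3). Now (6) and (P1) yield
$$X_m\preceq\lambda_m/v_m<a_m. \tag{8}$$

### D. The counters

The counters sum to zero, so a slot without a primary transmission never gets a mode whose counter is positive. Fix a mode $m$ and a time $t$, and let $r\le t$ be the last time with $Z_m(r)\le0$. With the convention $X_*=0$,
$$Z_m(t)\le1+(X_m-a_m)[r,t).$$
By (8) and (P3), $\{Z_m(t)\}$ is light. Because the counters sum to zero, $\{|Z_m(t)|\}$ is light as well.

The interval $[r,t)$ contains $a_m(t-r)+Z_m(t)-Z_m(r)$ slots of mode $m$. These slots read two runs of consecutive entries of list $m$. Hence, for every function $f$ with values in $[0,1]$,
$$\Big|\sum_{r\le n<t}f(\hat S(n))-(t-r)\sum_S\sigma(S)f(S)\Big|\le\sum_m\big(2L+|Z_m(r)|+|Z_m(t)|\big), \tag{9}$$
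and the right side is light.

### E. The secondary queues

Fix a secondary $i$. If $B_i(t)=0$, then $H_i[0,t)=X_i[0,t)\le\sum_{n<t}\mathbf 1\{i\in\hat S(n)\}$. Apply (9) to $f(S)=\mathbf 1\{i\in S\}$. By (4) and (P3), the number $O_i$ of slots with $B_i=0$ is light.

Next let $\hat q_i(n)=q_{i/\hat S(n)}$. By (9), $-\hat q_i\preceq-\mu_i$. Whenever $i$ is active, (1) gives $D_i(n)\ge\hat q_i(n)+e_i(n)$. In every other slot the same inequality holds with a loss of at most one. Starting from the last time at which $Q_i$ was empty, we get
$$Q_i(t)\le1+O_i+\max_{r\le t}\,(A_i-e_i-\hat q_i)[r,t). \tag{10}$$
Since $\lambda_i<\mu_i$, this is light. Theorem III.1(b) follows. ∎

## V. The Case of a Finite Primary Battery

For two nodes, [2] pointed out that the capacity of the primary's battery does not affect the region. This remains true with any number of secondaries.

**Theorem V.1.** *With a single primary and infinite secondary batteries, Theorem III.1 holds for every primary battery capacity $c_0\ge1$.*

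*Proof:* The outer bound is unchanged, and so is (6). If $Q_0(n)>0$ and $H_0(n-1)=1$, the primary transmits in slot $n$. So if $r\le t$ is the last time with $Q_0(r)=0$, then $X_0[r,t)\ge H_0[r,t)-1$. In place of (7) we obtain
$$\frac{Q_0(t)}{v_0}\le1+\frac L{v_0}+\max_{r\le t}\,(\xi_0-H_0)[r,t).$$
This is light because $\lambda_0/v_0<\delta_0$. The argument from (8) onward does not use $c_0$. ∎

## VI. Random Access on Collision and Capture Channels

We now assume (R1) and (R2).

### A. The inner bound

The primary always transmits alone, so (5) holds with $v_0=q$ and $L=0$. As in Section IV-C, its queue is light, its battery is empty in only finitely many slots, and $X_0\preceq\rho$.

Given the past, a nonempty secondary $i$ succeeds in slot $n$ with probability at least
$$\hat q_i(n)=(1-X_0(n))\,q_ip_i\prod_{j\ne i}(1-\gamma_jp_j),$$
and $-\hat q_i\preceq-\phi_i(p)$. Let $e_i(n)$ now denote $D_i(n)$ minus its conditional mean given the past. Then (10) holds with $O_i=0$, which proves Theorem III.2(a).

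### B. The chain seen at idle slots

For part (b), suppose that the system is stable and that (3) holds. Secondaries with $\lambda_i=0$ stay empty, so we give them $x_i=0$ and discard them. We may assume that at least one secondary remains.

Let the *unconstrained chain* be the Markov chain $(Q_0,\dots,Q_N)$ in which energy is always available. We claim that it has a stationary law. Choose $t_0\ge1$ such that, with probability at least $1/2$, the primary's battery is nonempty at all times $t\ge t_0$. Start the unconstrained chain from the actual queues at $t_0$, coupled to agree with them until that battery is next empty. If it had no stationary law, its probability of being in any given finite set would tend to zero. The actual queues would then lie in each finite set with limiting probability at most $1/2$, contradicting stability.

Fix a stationary law. Each queue has bounded increments, so its stationary drift is zero; to see this, apply stationarity to $\min\{Q_i,k\}$ and let $k\to\infty$. In particular $\Pr[Q_0=0]=1-\rho$. Let $\pi$ be the law of $(Q_1,\dots,Q_N)$ given $Q_0=0$, and write $\pi(f)$ for the expectation of $f$. Define
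$$h_j(y)=1-\gamma_jp_j\mathbf 1\{y_j>0\},\qquad r_i(y)=q_ip_i\mathbf 1\{y_i>0\}\prod_{j\ne i}h_j(y).$$
Then $r_i(y)$ is the success probability of node $i$ in an idle slot with queue vector $y$, and zero drift gives
$$\lambda_i=(1-\rho)\,\pi(r_i). \tag{11}$$
Hence $\sum_{i\ge1}\lambda_i\le(1-\rho)\bar q$. Let $s$ be the probability that no secondary packet arrives in a slot. By Markov's inequality,
$$0<s_*\le s<1. \tag{12}$$

The law $\pi$ is stationary for the chain watched at successive idle slots. One step of that chain removes at most one packet, from queue $i$ with probability $r_i(y)$. It then adds an independent batch, consisting of all secondary arrivals before the next idle slot.

Let $T$ be the generating function of the gap between idle slots. Write the generating function of one slot's secondary arrivals as $s+\psi(z)$, where $\psi$ has nonnegative coefficients and $\psi(0)=0$. The batch has generating function $\Phi(z)=T(s+\psi(z))$. With $z^y=\prod_iz_i^{y_i}$, stationarity reads
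$$\Big(1-\frac1{\Phi(z)}\Big)\pi(z^y)+\sum_i(z_i^{-1}-1)\,\pi(z^yr_i)=0,\qquad z\in(0,1]^N. \tag{13}$$

We also need the following fact:
$$\text{for every } y\ne0,\text{ some } r_i(y)>0. \tag{14}$$
By (11), all $p_i>0$. Suppose that $\gamma_jp_j=\gamma_kp_k=1$ for some $j\ne k$. The set $\{y_j>0,\,y_k>0\}$ is then closed. It is entered from any state with probability bounded below, since a gap can contain two or more slots. It therefore has $\pi$-measure one, and $\pi(r_j)=0$ contradicts (11). So at most one node has $\gamma_jp_j=1$. In (14), take $i$ to be that node if it exists and is nonempty, and any nonempty node otherwise.

### C. The batch is compound geometric

**Lemma VI.1.** *Under (3) and (12), there are summable numbers $\kappa(k)\ge0$, indexed by $k\in\mathbb Z_+^N\setminus\{0\}$, such that*
$$1-\frac1{\Phi(z)}=\sum_k\kappa(k)(z^k-1),\qquad z\in[0,1]^N.$$

*Proof:* We first show that all Taylor coefficients of $-1/T$ at $s$, except the constant term, are nonnegative.

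A nonempty primary queue moves up with probability $u$, moves down with probability $d$, and stays put with probability $b=1-u-d$. Let $\beta$ be the generating function of its passage time from $1$ to $0$. Conditioning on the first step gives
$$\beta(s)=s\big(d+b\beta(s)+u\beta(s)^2\big),\qquad T(s)=s\big(1-\lambda_0+\lambda_0\beta(s)\big).$$
Since $d+b\beta+u\beta^2=(1-\lambda_0+\lambda_0\beta)(q+(1-q)\beta)$, we have $1/T=q/\beta+1-q$. Also $d/\beta=1/s-b-u\beta$. Therefore
$$-\frac1{T(s)}=\text{const}+\frac{u\beta(s)-1/s}{1-\lambda_0}. \tag{15}$$

Let $\omega$ be the semicircle law with density $\sqrt{4ud-(x-b)^2}/(2\pi ud)$. Its support lies in $[0,1]$, because
$$b=q\lambda_0+(1-q)(1-\lambda_0)\ge2\sqrt{ud},\qquad b+2\sqrt{ud}\le b+u+d=1.$$
Solving the quadratic for $\beta$ and using the Stieltjes transform of the semicircle law, we get
$$\beta(s)=\frac{1/s-b-\sqrt{(1/s-b)^2-4ud}}{2u}=d\int\frac{s}{1-xs}\,\omega(dx). \tag{16}$$
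The same transform at zero gives $ud\int x^{-1}\omega(dx)=(b-\sqrt{b^2-4ud})/2\le b/2$.

For $n\ge0$ put
$$C_n(s)=ud\int x^{-2}\Big(\frac{xs}{1-xs}\Big)^{n+1}\omega(dx).$$
Differentiating (16) shows that $C_n(s)=us^{n+1}\beta^{(n)}(s)/n!$ for $n\ge1$. By (15), the $n$th Taylor coefficient of $-1/T$ at $s$ is
$$g_n=\frac{C_n(s)-(-1)^n}{(1-\lambda_0)s^{n+1}},\qquad n\ge1.$$
Clearly $g_1\ge0$, so it suffices to show that $C_n(s)\ge1$ for $n\ge2$.

Differentiating the closed form in (16) twice gives
$$2C_2(s_*)=\frac{2ud}{s_*\Delta^3}+1-\frac\zeta\Delta.$$
Thus (3) says exactly that $C_2(s_*)\ge1$. Since $C_2$ is increasing, $C_2(s)\ge1$. On the other hand, the identity $\frac1{x(1-xs)}=\frac1x+\frac s{1-xs}$ gives
$$C_0(s)=s\,ud\int x^{-1}\omega(dx)+us\beta(s)\le \frac b2+u\le1.$$
For $n\ge2$, Hölder's inequality gives $1\le C_2\le C_0^{1-2/n}C_n^{2/n}\le C_n^{2/n}$. Hence $g_n\ge0$ for all $n\ge1$.

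Near $z=0$ we now have $1/\Phi(z)=1/\Phi(0)-V(z)$, where $V=\sum_{n\ge1}g_n\psi^n$. The series $V$ has no constant term, and its coefficients $\kappa(k)$ are nonnegative. The identity $\Phi/\Phi(0)=1+\Phi V$ holds coefficientwise and involves only nonnegative coefficients, so it holds on all of $[0,1]^N$. At $z=\mathbf 1$ it gives $V(\mathbf 1)=1/\Phi(0)-1<\infty$. Therefore $1-1/\Phi(z)=V(z)-V(\mathbf 1)$. ∎

Let $\mathbf e_i$ be the $i$th unit vector. By the lemma, (13) says that $\pi$ is also stationary for the continuous-time chain with generator
$$Gf(y)=\sum_k\kappa(k)\big[f(y+k)-f(y)\big]+\sum_ir_i(y)\big[f(y-\mathbf e_i)-f(y)\big].$$
A step of the slotted system can shorten one queue and lengthen another. In contrast, every jump of $G$ goes either up or down in the coordinatewise order.

### D. The correlation inequality

This step follows the approach of [11] and [13]. We give the argument in full.

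**Lemma VI.2.** *Let $h=\prod_jh_j$ and $h_{-i}=\prod_{j\ne i}h_j$. Then*
$$\prod_{i=1}^N\pi(h_{-i})\le\pi(h)^{N-1}. \tag{17}$$

*Proof:* Fix $\vartheta\in(0,1)$, and put
$$w_j(y)=\frac1{1-\vartheta\gamma_jp_j\mathbf 1\{y_j>0\}},\qquad w=\prod_jw_j.$$
Multiply all rates of $G$ out of $y$ by $w(y)$. The new chain has bounded rates and stationary law $\nu(y)=\pi(y)/\big(w(y)\,\pi(1/w)\big)$. Let $P_t$ be its semigroup. By (14), state $0$ can be reached from every state. So $\nu$ is the unique stationary law, and $P_t(0,\cdot)\to\nu$.

The upward rates $w(y)\kappa(k)$ are nondecreasing in $y$. The downward rate of coordinate $i$ is
$$q_ip_i\mathbf 1\{y_i>0\}\,w_i(y)\prod_{j\ne i}w_j(y)h_j(y),$$
which is nonincreasing in each $y_j$ with $j\ne i$. Couple two copies started from $y\le y'$, letting each type of jump occur in both at the smaller of its two rates. An unmatched upward jump occurs only in the upper copy. An unmatched downward jump of the upper copy in coordinate $i$ requires $y_i<y_i'$. The order is therefore preserved, and $P_t$ maps nondecreasing functions to nondecreasing functions.

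Write $J(y,y')$ for the jump rates, and let
$$\Gamma(f,g)(y)=\sum_{y'}J(y,y')\,[f(y')-f(y)]\,[g(y')-g(y)].$$
Every jump joins comparable states, so $\Gamma(f,g)\ge0$ for bounded nondecreasing $f$ and $g$. Differentiating $P_\tau(P_{t-\tau}f\cdot P_{t-\tau}g)$ in $\tau$ gives
$$P_t(fg)-P_tf\,P_tg=\int_0^tP_\tau\,\Gamma(P_{t-\tau}f,P_{t-\tau}g)\,d\tau\ge0.$$
Evaluating at $0$ and letting $t\to\infty$, we get $\nu(fg)\ge\nu(f)\nu(g)$.

The $w_i$ are positive and nondecreasing, so by induction $\nu(w)\ge\prod_i\nu(w_i)$. In terms of $\pi$, this is
$$\pi(1/w)^{N-1}\ge\prod_i\pi(w_i/w).$$
Letting $\vartheta\uparrow1$ gives (17). ∎

### E. The outer bound

Let $\bar h=\pi(h)$ and $\ell_i=\pi(h_{-i})-\bar h$. Since $h_{-i}-h=(\gamma_i/q_i)\,r_i$, equation (11) gives
$$\ell_i=\frac{\gamma_i\lambda_i}{(1-\rho)q_i}>0.$$
Also $\ell_i\le\gamma_ip_i\,\pi(h_{-i})$. Define $x$ by $\gamma_ix_i=\ell_i/(\bar h+\ell_i)$, so that $0\le x_i\le p_i$. By (17),
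$$\gamma_ix_i\prod_{j\ne i}(1-\gamma_jx_j)=\frac{\ell_i\,\bar h^{N-1}}{\prod_j\pi(h_{-j})}\ge\ell_i.$$
This is the inequality $\lambda_i\le\phi_i(x)$, and Theorem III.2(b) is proved.

The union displayed in Theorem III.2 is compact. Each of its points is a limit of points covered by part (a), obtained by moving $x$ into $(0,1)^N$ and slightly reducing $\lambda$. This proves the last assertion of the theorem. ∎

### F. Proof of Corollary III.3

(i) We have $\rho\le s_*<1$. As $\rho\to1$, both $u$ and $d$ tend to $q(1-q)>0$, and $\Delta\to0$ uniformly in $\bar q$. So (3) holds for all $\rho$ close enough to one.

For $q=1/2$ and $\rho\ge0.9$, we have $\zeta\le11/18$ and $4ud=\lambda_0(1-\lambda_0)\ge0.2475$. Hence $\Delta^2\le0.126$. The left side of (3) is then below $0.122$, while the right side is at least $0.12375$.

(ii) Here $1-s_*\le(1-\rho)q=d-u$. So $s_*\ge1-q$ and $s_*\zeta=1-s_*+s_*(u+d)\le2d$. Using $\Delta\le\zeta$ and $d\le q$,
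$$s_*\Delta^2(\Delta+\zeta)\le2s_*\zeta^3\le\frac{16d^3}{s_*^2}\le\frac{16dq^2}{(1-q)^2}\le2d\rho q(1-q)=2ud.\qquad∎$$

## VII. Conclusion

The two-node region of [1] is a special case of a polytope that applies to any number of secondaries and any number of primaries transmitting one at a time. With infinite batteries, secondaries that share a schedule and sense only the primaries can approach every point of it.

For ALOHA secondaries on collision and capture channels, the busy periods of a sufficiently loaded primary make the secondary queues positively correlated. Under (R1), (R2) and (3), this gives the exact region for every $N$, including for independent Bernoulli traffic.

We have not determined the random access region when (3) fails. At $\lambda_0=0$ that question contains the classical ALOHA conjecture of [8], which this paper does not settle. Concurrent primary transmissions, finite batteries at several nodes, and random access during the primary's busy slots are also not covered.
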